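\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\op}{\operatorname{op}}
\newcommand{\Op}{\operatorname{Op}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Multiscale Statistics in Deconvolution:\\ A Short Proof of the Distribution-Free Approximation}
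\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schmidt-Hieber, Munk and D\"umbgen showed that their multiscale statistic for shape constraints in deconvolution can be coupled with a functional of Brownian motion whose law does not involve the unknown density. We give a short proof. A pathwise bound for the increments of the studentized empirical process is integrated against the derivative of the test function, and Plancherel's identity controls the integral. Neither pseudo-differential calculus nor an abstract multiscale theorem is needed. The argument works under weaker assumptions and gives a slightly better rate. It also recovers the two other approximation theorems of the same paper.
\end{abstract}

\section{Introduction}

Suppose that the data are noisy copies
\begin{align}
 Y_i=X_i+\epsilon_i,\qquad i=1,\ldots,n, \label{eq.model}
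\end{align}
of i.i.d.\ real variables $X_i$ with unknown density $f$. The errors are i.i.d., independent of the $X_i$, and have a known density $f_\epsilon$ whose Fourier transform decays polynomially. We write $g$ and $G$ for the density and the distribution function of $Y_1$.

Schmidt-Hieber, Munk and D\"umbgen \cite{SMD} constructed confidence statements for the sign of $\op(p)f$ that hold simultaneously over locations $t$ and scales $h$. Here $\op(p)$ is a derivative or, more generally, a pseudo-differential operator composed with a fractional derivative. Their main result, Theorem~2 of \cite{SMD}, approximates the underlying multiscale statistic by a distribution-free one and shows that the latter is almost surely bounded from above. Our aim is to derive this theorem from three short lemmas.

\subsection{Example: Monotonicity under Laplace errors}
\label{sec.example}

The mechanism is easiest to see for standard Laplace errors and $\op(p)f=f'$. Let $\phi$ be a smooth kernel supported in $[0,1]$. Then $\int\phi(\frac{s-t}h)f'(s)\,ds$ is the expectation of $h^{-3}(\phi'''-h^2\phi')(\frac{Y_1-t}h)$. After normalization in $L^2$, the test function has the form
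\begin{align}
 \psi_{t,h}=h^{-1/2}\,k_{t,h}\big(\tfrac{\cdot-t}h\big). \label{eq.psi}
\end{align}
Let $\G_n(s)=n^{-1/2}\sum_i(\I\{Y_i\le s\}-G(s))$, let $\widehat g_n$ estimate $g$, and let $W$ be a Brownian motion. For fixed $t$ put $\Delta=\widehat g_n(t)^{-1/2}\G_n-W$. Integration by parts and $\int k_{t,h}'=0$ give
\begin{align}
 \frac{\int\psi_{t,h}\,d\G_n}{\sqrt{\widehat g_n(t)}}-\int\psi_{t,h}\,dW
 =-\frac1{\sqrt h}\int\big(\Delta(t+hx)-\Delta(t)\big)\,k_{t,h}'(x)\,dx. \label{eq.parts}
\end{align}
We shall choose $W$ so that, for all $t,h,x\in[0,1]$, the increment on the right is at most of order
\[
 n^{-1/2}\log n+\|\widehat g_n-g\|_\infty\sqrt{h\log n}+h .
\]
Since $k_{t,h}'$ is uniformly bounded and supported in $[0,1]$, this couples all local statistics at once. The three summands become the three terms of the rate.

\subsection{Nonlocal operators and rescaling}

For general errors and operators, $k_{t,h}$ has unbounded support and need not be integrable. Identity \eqref{eq.parts} still applies, and it asks only for a tail bound on $k_{t,h}'$. We obtain this bound from an exact formula for the Fourier transform of the test function. The formula contains a single symbol $b(x,\xi)$, and the estimates we use on $b$ are unchanged when we zoom in to scale $h$. All scales, operators and error densities are therefore handled by one computation.

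\subsection{Relation to earlier work}

The calibration of scales is due to D\"umbgen and Spokoiny \cite{DS}; see D\"umbgen and Walther \cite{DW} for directly observed densities. The proof in \cite{SMD} extends the Koml\'os--Major--Tusn\'ady (KMT) coupling \cite{KMT} to a function class by Koltchinskii's theorem on convex hulls. It obtains boundedness from Theorem~6.1 of \cite{DS}. The hypotheses are checked by weighted total variation estimates, which rest on uniform Sobolev bounds for pseudo-differential operators, oscillatory integrals, commutators and a parametrix. Ten auxiliary lemmas are involved. Of these tools we keep only the classical KMT inequality. Beyond it we quote two textbook facts on Brownian paths, namely L\'evy's modulus of continuity and the growth at infinity.

Later multiscale results for inverse problems rely on high-dimensional Gaussian approximation in the spirit of Chernozhukov et al.\ \cite{CCK}. Eckle et al.\ \cite{EBD} treat directional derivatives in multivariate deconvolution. In dimension one they require $h\gtrsim n^{-1+\varepsilon}$, and they compare distribution functions without giving a rate. Proksch et al.\ \cite{PWM} study inverse regression, and Dunker et al.\ \cite{DEPS} random coefficients. All three work with polynomially many test functions, and none contains the theorem of \cite{SMD}. We know of no other proof of that theorem.

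The individual devices below are classical. Integrating a strong approximation by parts goes back to Bickel and Rosenblatt \cite{BR}; Bissantz et al.\ \cite{BDHM} carried their approach over to deconvolution on one scale. The time change defining $W$ is that of \cite{SMD}, except that we apply it only near $[0,1]$. Lemma~\ref{lem.levy} is known from \cite{DS}, and we prove it by L\'evy's dyadic argument, which K\"ohne and Mies \cite{KM} also adapt for a differently weighted statistic. The tail bound in Lemma~\ref{lem.kernel} combines the dyadic $L^2$ estimates of H\"ormander \cite{Ho} with the differencing used for Bernstein's theorem on Fourier series \cite[Chapter~VI]{Zy}. Fourier multiplier methods appear in deconvolution in S\"ohl and Trabs \cite{ST}. Our contribution is the reduction of the coupling to the increment bound \eqref{eq.increment} and the scale-invariant estimate \eqref{eq.symbol}.

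Section~\ref{sec.general} states an approximation for general test functions, and Section~\ref{sec.decon} specializes it to deconvolution. Section~\ref{sec.discussion} comments on the method. The theorems are proved in Appendix~\ref{app.proofs} and the three lemmas in Appendix~\ref{app.lemmas}. Appendix~\ref{app.further} contains complements that the main proof does not use.

\medskip
\noindent{\it Notation:} Let $\mT=[0,1]\times(0,1]$, $\jb x=(1+x^2)^{1/2}$ and $\F\psi(\xi)=\int e^{-ix\xi}\psi(x)\,dx$. Total variation is denoted by $\TV$, and $H^N$ is the $L^2$-Sobolev space. Constants implied by $\lesssim$ and $O(\cdot)$ are deterministic and independent of $n$, $G$, $t$ and $h$. Brownian motions on $\R$ are two-sided. If $\psi\in L^2$ and $\int\jb s^\theta|d\psi(s)|<\infty$ for some $\theta>1/2$, then $\int\psi\,dW=-\int W\,d\psi$ almost surely, because $W_s=o(|s|^\theta)$. We use this pathwise version whenever it is available. Results of \cite{SMD} are numbered as in the arXiv version.

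\section{A multiscale statistic for general test functions}
\label{sec.general}

We adopt the setting of \cite{SMD}. Fix $c,C>0$ and $0\le q<1/2$. Let $\mG$ be the class, assumed non-empty, of distribution functions whose density satisfies $g\ge c$ on $[0,1]$, $\|g\|_\infty\le1/c$ and
\begin{align}
 \big|\sqrt{g(x)}-\sqrt{g(y)}\big|\le C(1+|x|+|y|)^q|x-y|,\qquad x,y\in\R. \label{eq.lip}
\end{align}
The samples for different $G$ are realized together as $Y_i=G^{-1}(U_i)$, with i.i.d.\ uniform $U_i$. The estimator $\widehat g_n$ satisfies
\[
 \delta_n:=\sup_{G\in\mG}\|\widehat g_n-g\|_\infty=O_P(1/\log n).
\]
The index set $B_n$ is any non-empty subset of $[0,1]\times[l_n,u_n]$, where throughout
\[
 nl_n/\log^3n\to\infty\quad\text{and}\quad u_n\to0 .
\]
Fix $\nu>e$ and put $w_h=\sqrt{\frac12\log\frac\nu h}\big/\log\log\frac\nu h$. For real test functions $\psi_{t,h}$, which we take to be already normalized, define
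\begin{align*}
 T_n&=\sup_{(t,h)\in B_n}w_h\Big(\frac{|\int\psi_{t,h}\,d\G_n|}{\sqrt{\widehat g_n(t)}}-\sqrt{2\log\tfrac\nu h}\Big),\\
 T_n^\infty(W)&=\sup_{(t,h)\in B_n}w_h\Big(\Big|\int\psi_{t,h}\,dW\Big|-\sqrt{2\log\tfrac\nu h}\Big).
\end{align*}

\begin{ass}
\label{ass.test}
Uniformly over $(t,h),(t',h')\in\mT$:
\begin{itemize}
\item[(i)] $\|\psi_{t,h}\|_2\le1$ and $\|\psi_{t,h}-\psi_{t',h'}\|_2^2\lesssim(|t-t'|+|h-h'|)/(h\wedge h')$.
\item[(ii)] The function $k_{t,h}$ in \eqref{eq.psi} is $C^1$, and $\int_{|x|\ge R}|k_{t,h}'(x)|\,dx\lesssim(1+R)^{-1}$ for all $R\ge0$.
\end{itemize}
\end{ass}

\begin{thm}
\label{thm.general}
Let Assumption~\ref{ass.test} hold. For each $n$, one can construct $U_1,\ldots,U_n$ and Brownian motions $W^G$, $G\in\mG$, on a common probability space so that
\begin{align}
 \sup_{G\in\mG}\big|T_n-T_n^\infty(W^G)\big|=O_P(r_n^*), \label{eq.approx}
\end{align}
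where
\begin{align}
 r_n^*=\delta_n\frac{\log n}{\log\log n}+\frac1{\sqrt{nl_n}}\,\frac{\log^{3/2}n}{\log\log n}
 +\sqrt{u_n}\,\frac{\log^{3/2}(1/u_n)}{\log\log(1/u_n)}. \label{eq.rate}
\end{align}
In addition, every Brownian motion $W$ satisfies
\begin{align}
 \sup_{(t,h)\in\mT}w_h\Big(\Big|\int\psi_{t,h}\,dW\Big|-\sqrt{2\log\tfrac\nu h}\Big)<\infty\quad\text{almost surely.} \label{eq.finite}
\end{align}
\end{thm}

Note that $r_n^*=o_P(1)$. Theorem~1 of \cite{SMD} replaces (ii) by a different localization condition. We recover it from the same coupling in Appendix~\ref{app.further}.

\section{Shape constraints in deconvolution}
\label{sec.decon}

The symbol class $S^{\overline m}$ consists of the smooth functions with $|\partial_x^j\partial_\xi^la(x,\xi)|\le C_{j,l}\jb\xi^{\overline m-l}$ for all $j,l\ge0$. Such a symbol acts by
\[
 \Op(a)\chi(x)=\frac1{2\pi}\int e^{ix\xi}a(x,\xi)\F\chi(\xi)\,d\xi .
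\]
It is elliptic if $|a(x,\xi)|\gtrsim|\xi|^{\overline m}$ for all $x$ and all $|\xi|$ above some threshold. With $\iota_\xi^\mu=\exp(i\pi\mu\operatorname{sign}(\xi)/2)$, the shape constraint is described by a symbol
\begin{align}
 p(x,\xi)=a(x,\xi)|\xi|^\gamma\iota_\xi^\mu,\qquad a\in S^{\overline m},\quad\gamma\ge0,\quad\mu\in\R, \label{eq.p}
\end{align}
of order $m=\overline m+\gamma$. The errors are moderately ill-posed in the following sense.

\begin{ass}
\label{ass.noise}
The function $\F f_\epsilon$ is twice differentiable. For some $r\ge0$ it satisfies $|\F f_\epsilon(\xi)|\gtrsim\jb\xi^{-r}$ and $|D^l\F f_\epsilon(\xi)|\lesssim\jb\xi^{-r-l}$ for $l=0,1,2$.
\end{ass}

Given a real kernel $\phi$, put $\phi_{t,h}=\phi(\frac{\cdot-t}h)$ and define $v_{t,h}$ by
\begin{align}
 \F v_{t,h}(\xi)=\frac{|\xi|^\gamma\iota_\xi^{-\mu}}{\F f_\epsilon(-\xi)}\,\F\big(\Op(a)^\star\phi_{t,h}\big)(\xi), \label{eq.v}
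\end{align}
where the star denotes the adjoint. In model \eqref{eq.model}, the average of the $\Re v_{t,h}(Y_i)$ estimates $\int\phi_{t,h}\Re(\op(p)f)$. The multiscale statistic of \cite{SMD} is $T_n$ with
\begin{align}
 \psi_{t,h}=\Re v_{t,h}/\|v_{t,h}\|_2 . \label{eq.psiv}
\end{align}
Here, as there, the definition presupposes $v_{t,h}\ne0$ for $(t,h)\in\mT$. For small $h$ the proof shows that this follows from $\phi\neq0$ and ellipticity.

\begin{thm}
\label{thm.main}
Let Assumption~\ref{ass.noise} hold. Assume that
\begin{itemize}
\item[(i)] $p$ has the form \eqref{eq.p} with $a$ elliptic, and $d:=m+r\ge0$;
\item[(ii)] $\phi\in H^N$ is supported in $[0,1]$ and $\TV(D^N\phi)<\infty$, where $N=\lfloor d+5/2\rfloor$.
\end{itemize}
Then \eqref{eq.approx} and \eqref{eq.finite} hold for the test functions \eqref{eq.psiv}.
\end{thm}

\begin{rem}
\label{rem.compare}
Theorem~2 of \cite{SMD} also assumes $\gamma\notin(0,1)$ and $u_n=o(\log^{-3}n)$. Its rate $r_n$ is \eqref{eq.rate} with the last term replaced by $u_n^{1/2}\log^{3/2}n$, which is of larger order. Three points in its wording need comment.
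\begin{itemize}
\item[(a)] The error is printed there as $o_P(r_n)$. The proof is a reduction to Theorem~1 of \cite{SMD}, which asserts $O_P(r_n)$. The latter is the correct reading: Example~\ref{ex.op} shows that the claim with $o_P(r_n)$ is false.
\item[(b)] The Brownian motion in \cite{SMD} is also built from $G$, although the notation suppresses this.
\item[(c)] The condition $m+r\ge0$ is tacit in \cite{SMD}. It is used in Lemma~B.5 there, and it holds whenever $m\ge0$. By Example~\ref{ex.negative}, it cannot simply be dropped.
\end{itemize}
\end{rem}

\subsection*{Reduction to the principal symbol}

The Gaussian statistic simplifies if the operator and the errors have leading terms. Suppose that
\begin{align}
 p=a_P(x)|\xi|^m\iota_\xi^\mu+p_R,\qquad
 \big|A\iota_\xi^\rho|\xi|^r\F f_\epsilon(\xi)-1\big|\lesssim\jb\xi^{-\beta_0}, \label{eq.principal}
\end{align}
with $m\ge0$, $A,\beta_0>0$ and $\rho\in\R$. Here $a_P\in S^0$ is real and has no zeros, and $p_R$ is of the form \eqref{eq.p} with order $m'<m$. Define $v_{t,h}$ by adding \eqref{eq.v} over the two summands of $p$. With $d=m+r$, let $\Phi$ be the fractional derivative of $\phi$ given by $\F\Phi=|\xi|^d\iota_\xi^{-\rho-\mu}\F\phi$. Write $T_n^P$ for $T_n$ with
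\[
 \psi_{t,h}=\frac{h^{d-1/2}\Re v_{t,h}}{Aa_P(t)\|\Phi\|_2},
\]
and $T_n^{P,\infty}$ for $T_n^\infty$ with $k_{t,h}=\Phi/\|\Phi\|_2$. By Plancherel's identity, the law of $T_n^{P,\infty}$ does not depend on the exponent of $\iota_\xi$. The next result contains Theorem~3 of \cite{SMD}.

\begin{thm}
\label{thm.principal}
Under Assumption~\ref{ass.noise}, \eqref{eq.principal} and condition (ii) of Theorem~\ref{thm.main}, with $\phi\ne0$,
\[
 \sup_{G\in\mG}\big|T_n^P-T_n^{P,\infty}(W^G)\big|=o_P(1),
\]
and \eqref{eq.finite} holds for $k_{t,h}=\Phi/\|\Phi\|_2$.
\end{thm}

\section{Discussion}
\label{sec.discussion}

The coupling of Lemma~\ref{lem.coupling} does not refer to the test functions, and its random constant does not refer to $G$. This is why the supremum over $\mG$ may stand inside the probability and why $B_n$ is arbitrary. Condition \eqref{eq.lip} is used in Theorems~\ref{thm.general}--\ref{thm.principal} only near $[0,1]$.

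The method has two limitations. It relies on the one-dimensional KMT inequality, which is what gives access to all scales $h\gg n^{-1}\log^3n$. It also needs polynomial growth of $1/\F f_\epsilon$ for the rescaling step, so it says nothing about Gaussian errors.

\appendix

\section{Proofs of the theorems}
\label{app.proofs}

Throughout, $\omega(u)=\min(u,u^{3/4})$ for $u\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm.general}]
Write $k=k_{t,h}$. By Assumption~\ref{ass.test}(ii) and Fubini's theorem,
\begin{align}
 \int\jb x^{3/4}|k'(x)|\,dx\lesssim1,\qquad
 \int\omega(h|x|)|k'(x)|\,dx\lesssim h\int_0^\infty\frac{\omega'(u)}{h+u}\,du\lesssim h\log\frac eh. \label{eq.moments}
\end{align}
As $k\in L^2$ and $k'\in L^1$, the function $k$ vanishes at infinity, so \eqref{eq.parts} is valid. Take $W=W^G$ and $Z_n$ from Lemma~\ref{lem.coupling} and insert \eqref{eq.increment} into \eqref{eq.parts}. On the event $\{\delta_n\le c/2\}$, whose probability tends to one, this gives
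\[
 \Big|\frac{\int\psi_{t,h}\,d\G_n}{\sqrt{\widehat g_n(t)}}-\int\psi_{t,h}\,dW^G\Big|
 \lesssim Z_n\Big(\frac{\log n}{\sqrt{nh}}+\delta_n\sqrt{\log n}+\sqrt h\log\frac eh\Big)
\]
for all $G$, $t$ and $h$. Multiply by $w_h$ and take the supremum over $B_n$. Since $w_h\lesssim\sqrt{\log n}/\log\log n$ for $h\ge1/n$, and $w_h\sqrt h\log(e/h)$ is increasing near zero, we obtain \eqref{eq.approx}. Of Assumption~\ref{ass.test}(i), this step used only $\psi_{t,h}\in L^2$.

Statement \eqref{eq.finite} follows from Lemma~\ref{lem.levy} once $X(t,h)=-\int W\psi_{t,h}'$ is known to have continuous paths. Fix a path of $W$ and $\varepsilon>0$. Choose a compactly supported $C^1$ function $V$ with $|W-V|\le\varepsilon\jb\cdot^{3/4}$. By \eqref{eq.moments}, $X(t,h)$ differs by $O(\varepsilon h^{-1/2})$ from $\int V'\psi_{t,h}$, which is continuous in $(t,h)$ by Assumption~\ref{ass.test}(i). So $X$ is a locally uniform limit of continuous functions.
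\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
We verify Assumption~\ref{ass.test}. For a Schwartz function $\chi$, Fubini's theorem gives
\[
 \int(\Op(a)\chi)\,\overline{\phi_{t,h}}
 =\frac1{2\pi}\int\F\chi(\xi)\,\overline{\int e^{-ix\xi}\,\overline{a(x,\xi)}\,\phi_{t,h}(x)\,dx}\;d\xi .
\]
The inner integral is therefore $\F(\Op(a)^\star\phi_{t,h})(\xi)$, and \eqref{eq.v} becomes
\begin{align}
 \F v_{t,h}(\xi)=\int e^{-ix\xi}\,b(x,\xi)\,\phi_{t,h}(x)\,dx,\qquad
 b(x,\xi):=\frac{\overline{p(x,\xi)}}{\F f_\epsilon(-\xi)}. \label{eq.vb}
\end{align}
For each $j\ge0$ we have
\begin{align}
 \big|\xi^l\partial_\xi^l\partial_x^jb(x,\xi)\big|\lesssim\jb\xi^d,\qquad l=0,1,2,\quad\xi\ne0. \label{eq.symbol}
\end{align}
Indeed, the factors $\overline a$, $|\xi|^\gamma\iota_\xi^{-\mu}$ and $1/\F f_\epsilon(-\xi)$ satisfy this bound with exponents $\overline m$, $\gamma$ and $r$, and the exponents add by Leibniz' rule. Hence Lemma~\ref{lem.kernel} applies. With $K_{t,h}(x)=h^dv_{t,h}(t+hx)$,
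\[
 \|v_{t,h}\|_2=h^{1/2-d}\|K_{t,h}\|_2,\qquad k_{t,h}=\Re K_{t,h}/\|K_{t,h}\|_2 .
\]

We claim that $\|K_{t,h}\|_2\gtrsim1$ on $\mT$. For small $h$ and $1\le\xi\le2$, ellipticity and Assumption~\ref{ass.noise} give $|h^db(t,\xi/h)|\gtrsim1$. The function $\F\phi$ is entire and not identically zero, so its norm in $L^2[1,2]$ is positive. Lemma~\ref{lem.kernel}(a) now proves the claim for $h$ below some $h_0>0$. On the compact set $[0,1]\times[h_0,1]$, the norm $\|v_{t,h}\|_2$ is positive and, by Lemma~\ref{lem.kernel}(c), continuous. This proves the claim.

Assumption~\ref{ass.test}(ii) now follows from Lemma~\ref{lem.kernel}(b). For $h\le h'$, Lemma~\ref{lem.kernel}(c) gives
\[
 \|\psi_{t,h}-\psi_{t',h'}\|_2\le\frac{2\|v_{t,h}-v_{t',h'}\|_2}{\|v_{t,h}\|_2}\lesssim\frac{|t-t'|+|h-h'|}h .
\]
The left side is at most $2$, so its square obeys the same bound. This is Assumption~\ref{ass.test}(i), and Theorem~\ref{thm.general} applies.
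\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.principal}]
Formulas \eqref{eq.vb} and \eqref{eq.symbol} hold by linearity. Lemma~\ref{lem.kernel} applies to $b$, and also to the symbol $|\xi|^d\iota_\xi^{-\rho-\mu}$, whose rescaled kernel is $\Phi$ for every $(t,h)$. Thus $\Phi/\|\Phi\|_2$ satisfies Assumption~\ref{ass.test}, which yields \eqref{eq.finite}. The test functions of $T_n^P$ satisfy Assumption~\ref{ass.test}(ii), so \eqref{eq.approx} holds for them. It remains to bound the Wiener integral of $h^{-1/2}Q(\frac{\cdot-t}h)$, where $Q=K_{t,h}-Aa_P(t)\Phi$.

Let $\varepsilon=\min(\beta_0,m-m',1)$. By \eqref{eq.principal},
\[
 b(t,\xi)=Aa_P(t)|\xi|^d\iota_\xi^{-\rho-\mu}+O(|\xi|^{d-\varepsilon}),\qquad|\xi|\ge1 .
\]
Treating $|\xi|\ge h$ and $|\xi|<h$ separately, Lemma~\ref{lem.kernel}(a) gives
\[
 |\xi\,\F Q(\xi)|\lesssim\min\big(h^\varepsilon\jb\xi^{d+1},\jb\xi^{-3/2}\big).
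\]
Hence $\|Q'\|_\infty\lesssim h^\tau$ for some $\tau>0$. Splitting at $|x|=h^{-\tau/2}$ and using Lemma~\ref{lem.kernel}(b), we get $\int\jb x^{3/4}|Q'|\lesssim h^{\tau/8}$. By \eqref{eq.modulus} and \eqref{eq.freeze} below,
\[
 |W^G_{t+hx}-W^G_t|\lesssim Z_n\sqrt{h\log(e/h)}\,\jb x^{3/4}.
\]
After integration by parts, the Wiener integral is therefore $O(Z_nh^{\tau/8}\sqrt{\log(e/h)})$. Its product with $w_h$ is $o_P(1)$, uniformly over $B_n$ and $\mG$.
\end{proof}

\section{Three lemmas for the proofs of the theorems}
\label{app.lemmas}

We use the following form of the KMT inequality \cite[Theorem~3]{KMT}. For each $n$ there are i.i.d.\ uniform $U_1,\ldots,U_n$, with empirical process $\U_n(u)=n^{-1/2}\sum_i(\I\{U_i\le u\}-u)$, and a Brownian bridge $\B^\circ$ such that
\[
 \P\big(\sqrt n\,\|\U_n-\B^\circ\|_\infty>c_1\log n+x\big)\le c_2e^{-c_3x},\qquad x>0,
\]
with universal positive constants. We also use two almost sure properties of Brownian motion \cite[Chapters~1 and~5]{MP}. On $[0,1]$, its increments over distance $u$ are bounded by a random multiple of $\sqrt{u\log(e/u)}$. At infinity, it is $o(|s|^\theta)$ for every $\theta>1/2$.

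\begin{lem}
\label{lem.coupling}
For $n\ge2$ one can construct $U_1,\ldots,U_n$, Brownian motions $W^G$ and a variable $Z_n=O_P(1)$ with the following property. On $\{\delta_n\le c/2\}$, for all $G\in\mG$, $t\in[0,1]$ and $s\in\R$, the process $\Delta=\widehat g_n(t)^{-1/2}\G_n-W^G$ satisfies
\begin{align}
 |\Delta(s)-\Delta(t)|\lesssim Z_n\Big(\frac{\log n}{\sqrt n}+\delta_n\sqrt{|s-t|\log n}+\omega(|s-t|)\Big). \label{eq.increment}
\end{align}
\end{lem}

\begin{proof}
Start from the KMT coupling. Add an independent standard normal $\zeta$ and an independent Brownian motion $\widetilde W$. Then $\B(u)=\B^\circ(u)+\zeta u$ is a Brownian motion on $[0,1]$. Put
\begin{align}
 Z_n=\frac{\sqrt n}{\log n}\|\U_n-\B^\circ\|_\infty
 +\sup_{u\ne u'}\frac{|\B(u)-\B(u')|}{\sqrt{|u-u'|\log(e/|u-u'|)}}
 +\sup_s\frac{|\widetilde W_s|}{\jb s^{3/4}}. \label{eq.Z}
\end{align}
Then $Z_n=O_P(1)$ and $|\zeta|\le\|\B\|_\infty\le Z_n$. Let $M=\B\circ G$. Since $g\le1/c$ and $u\log(e/u)\le(u+\varepsilon)\log(e/\varepsilon)$ for $u,\varepsilon\in(0,1]$,
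\begin{align}
 |M_s-M_{s'}|\lesssim Z_n\sqrt{(|s-s'|+\varepsilon)\log(e/\varepsilon)},\qquad s,s'\in\R,\quad0<\varepsilon\le1. \label{eq.modulus}
\end{align}

By \eqref{eq.lip} there is an interval $I=[-\eta,1+\eta]$, $0<\eta\le1$, on which $g\ge c/4$ for every $G\in\mG$. On $I$ the functions $g^{-1/2}$ have a common Lipschitz constant. Define $W=W^G$ by $W_0=0$ and
\[
 dW=g^{-1/2}\,dM\ \text{ on }I,\qquad dW=d\widetilde W\ \text{ off }I,
\]
the first integral being a pathwise Riemann--Stieltjes integral. This is a continuous centered Gaussian process with independent increments. It is a standard Brownian motion because $g^{-1}dG=ds$ on $I$.

As $\G_n=\U_n\circ G$, we have $\Delta=\Delta_1+\Delta_2+\Delta_3+\Delta_4$ with
\begin{equation}
\begin{aligned}
 \Delta_1&=\widehat g_n(t)^{-1/2}(\U_n-\B^\circ)\circ G, &\qquad \Delta_2&=-\widehat g_n(t)^{-1/2}\zeta G,\\
 \Delta_3&=\big(\widehat g_n(t)^{-1/2}-g(t)^{-1/2}\big)M, & \Delta_4&=g(t)^{-1/2}M-W .
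\end{aligned}
\label{eq.four}
\end{equation}
On $\{\delta_n\le c/2\}$ we have $\widehat g_n(t)\ge c/2$. So the increment of $\Delta_1$ is $O(Z_nn^{-1/2}\log n)$, and that of $\Delta_2$ is $O(Z_n\min(|s-t|,1))$. By \eqref{eq.modulus} with $\varepsilon=1/n$, the increment of $\Delta_3$ is $O(Z_n\delta_n\sqrt{(|s-t|+1/n)\log n})$. All three are covered by \eqref{eq.increment}. It remains to show that
\begin{align}
 |\Delta_4(s)-\Delta_4(t)|\lesssim Z_n\,\omega(|s-t|). \label{eq.freeze}
\end{align}
For $s\in I$, integration by parts gives
\[
 \Delta_4(s)-\Delta_4(t)=\int_t^s\big(g(t)^{-1/2}-g(y)^{-1/2}\big)\,dM_y=\int_t^s(M_y-M_s)\,d(g^{-1/2})(y).
\]
This is $O(Z_n|s-t|)$, which proves \eqref{eq.freeze} because $|s-t|\le2$. In particular $|W|\lesssim Z_n$ on $I$, and hence $|\Delta_4(s)|\lesssim Z_n\jb s^{3/4}$ on $\R$. For $s\notin I$ we have $|s-t|\ge\eta$, so $\jb s^{3/4}\lesssim\omega(|s-t|)$ and \eqref{eq.freeze} follows again.
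\end{proof}

The second lemma gives the boundedness of the Gaussian statistic. The denominator of $w_h$ absorbs any power of $\log(1/h)$ lost in a union bound, so a generously fine grid suffices.

\begin{lem}
\label{lem.levy}
If Assumption~\ref{ass.test}(i) holds and $X(t,h)=\int\psi_{t,h}\,dW$ has continuous paths on $\mT$, then \eqref{eq.finite} holds.
\end{lem}

\begin{proof}
For $j\ge1$ and $i\ge0$ let $\mT_j=[0,1]\times[2^{-j},2^{1-j}]$ and $\Gamma_{j,i}=\mT_j\cap2^{-j-i}\mathbb Z^2$. This grid has $O(2^j4^i)$ points. For some constant $L$, the increment of $X$ between neighbors in $\Gamma_{j,i}$, diagonal ones included, has standard deviation at most $L2^{-i/2}$. Put $i_j=\lceil2\log_2j\rceil$ and consider the inequalities
\begin{align*}
 |X(z)|&\le\sqrt{2\log(2^jj^6)}&&\text{for all }z\in\Gamma_{j,i_j},\\
 |X(z)-X(z')|&\le2L2^{-i/2}\sqrt{i+j}&&\text{for all $i\ge0$ and all neighbors }z,z'\in\Gamma_{j,i}.
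\end{align*}
By the Gaussian tail bound, one of them fails with probability at most a constant times
\[
 j^{-2}+\sum_{i\ge0}2^j4^ie^{-2(i+j)}.
\]
This is summable in $j$. So, almost surely, they all hold for all large $j$.

For such $j$ and $z\in\mT_j$, let $z_i\in\Gamma_{j,i}$ be obtained by rounding both coordinates down. Then $z_i\to z$, and $z_{i-1},z_i$ are equal or neighbors in $\Gamma_{j,i}$. By continuity,
\[
 |X(z)|\le\sqrt{2\log(2^jj^6)}+2L\sum_{i>i_j}2^{-i/2}\sqrt{i+j}\le\sqrt{2\log2^j}+O\Big(\frac{\log j}{\sqrt j}\Big).
\]
On $\mT_j$ we have $2^j\le\nu/h$ and $w_h\lesssim\sqrt j/\log j$. This bounds the expression in \eqref{eq.finite} uniformly over all large $j$. The remaining strips form a compact set, on which $X$ is bounded.
\end{proof}

The third lemma contains all the Fourier analysis.

\begin{lem}
\label{lem.kernel}
Let $d\ge0$, let $b$ be any function satisfying \eqref{eq.symbol}, and let $\phi$ satisfy condition (ii) of Theorem~\ref{thm.main}. Define $v_{t,h}$ by the integral in \eqref{eq.vb} and put $K_{t,h}(x)=h^dv_{t,h}(t+hx)$. Then, uniformly on $\mT$:
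\begin{itemize}
\item[(a)] $|\F K_{t,h}(\xi)|\lesssim\jb\xi^{-5/2}$ and $\F K_{t,h}(\xi)=h^db(t,\xi/h)\F\phi(\xi)+O(h\jb\xi^d)$.
\item[(b)] $K_{t,h}$ is $C^1$, and $\int_{|x|\ge R}|K_{t,h}'|\lesssim(1+R)^{-1}$ for $R\ge0$.
\item[(c)] $\|v_{t,h}-v_{t',h'}\|_2\lesssim h^{-1/2-d}(|t-t'|+|h-h'|)$ for $h\le h'$.
\end{itemize}
\end{lem}

\begin{proof}
{\it (a):} Write $K=K_{t,h}$. The substitution $x=t+hy$ gives
\[
 \F K(\xi)=\int_0^1e^{-iy\xi}\,\widetilde b(y,\xi)\,\phi(y)\,dy,\qquad\widetilde b(y,\xi):=h^db(t+hy,\xi/h).
\]
Since $d\ge0$ and $h\le1$, the bound \eqref{eq.symbol} passes to $\widetilde b$:
\[
 \big|\xi^l\partial_\xi^l\partial_y^j\widetilde b(y,\xi)\big|\lesssim h^jh^d\jb{\xi/h}^d\le h^j\jb\xi^d .
\]
The case $l=0$, $j=1$ gives the second assertion in (a).

For $\xi\ne0$ and $l\le2$, the derivative $D^l\F K(\xi)$ is a linear combination of the integrals
\[
 \int e^{-iy\xi}\,y^{l-l'}\,\partial_\xi^{l'}\widetilde b(y,\xi)\,\phi(y)\,dy,\qquad0\le l'\le l .
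\]
For $|\xi|\le1$ we bound them directly. For $|\xi|>1$ we first integrate by parts $N+1$ times in $y$. This is allowed because $\phi,\ldots,D^N\phi$ are integrable and $D^{N+1}\phi$ is a finite measure, all supported in $[0,1]$. As $N+1>d+5/2$, the result is
\begin{align}
 |D^l\F K(\xi)|\lesssim(1+|\xi|^{-l})\jb\xi^{-5/2},\qquad l=0,1,2. \label{eq.decay}
\end{align}
The case $l=0$ completes (a).

{\it (b):} Let $F(\xi)=i\xi\F K(\xi)$. By \eqref{eq.decay}, $\|F\|_1+\|F\|_2\lesssim1$. Thus $K$ is $C^1$ with $\F(K')=F$ and $\|K'\|_\infty\lesssim1$. Also by \eqref{eq.decay}, $|F(\xi)|\lesssim|\xi|$ and $|F''(\xi)|\lesssim1/|\xi|$. For $\varepsilon>0$ these two bounds give, respectively,
\[
 |F(\xi+\varepsilon)-2F(\xi)+F(\xi-\varepsilon)|\lesssim
 \begin{cases}\varepsilon,&|\xi|\le2\varepsilon,\\ \varepsilon^2/|\xi|,&|\xi|>2\varepsilon.\end{cases}
\]
So the second difference has squared $L^2$ norm $O(\varepsilon^3)$. It is the Fourier transform of $(2\cos(\varepsilon x)-2)K'(x)$. Take $\varepsilon=1/R$, and note that $2-2\cos(x/R)\ge2-2\cos1>0$ for $R\le|x|\le2R$. The Cauchy--Schwarz inequality and Plancherel's identity yield
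\[
 \int_{R\le|x|\le2R}|K'|\le\Big(2R\int_{R\le|x|\le2R}|K'|^2\Big)^{1/2}\lesssim(R\cdot R^{-3})^{1/2}=R^{-1}.
\]
Summing over $R,2R,4R,\ldots$ proves (b) for $R\ge1$. For $R<1$ use in addition $\|K'\|_\infty\lesssim1$.

{\it (c):} Differentiating \eqref{eq.vb} in $t$ or in $h$ replaces $\phi(y)$ by $-h^{-1}\phi'(y)$ or by $-h^{-1}y\phi'(y)$. For the kernels $\phi'$ and $y\phi'$, the argument in (a) applies with one integration by parts fewer. It gives the square integrable bound $\jb\xi^{-3/2}$. Undoing the scaling, we find
\[
 \|\partial_t\F v_{t,h}\|_2+\|\partial_h\F v_{t,h}\|_2\lesssim h^{-1}h^{1/2-d}.
\]
Now integrate along the segment from $(t,h)$ to $(t',h')$.
\end{proof}

\section{Complements on multiscale statistics}
\label{app.further}

We first recover Theorem~1 of \cite{SMD}. It concerns test functions $\psi_{t,h}=\varphi_{t,h}/V_{t,h}$ with $V_{t,h}\ge\|\varphi_{t,h}\|_2$. For two such functions,
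\[
 \Big\|\frac{\varphi_1}{V_1}-\frac{\varphi_2}{V_2}\Big\|_2\le\frac{\|\varphi_1-\varphi_2\|_2+|V_1-V_2|}{V_1\vee V_2}.
\]
So conditions (i) and (iv) in Assumption~1 of \cite{SMD} imply our Assumption~\ref{ass.test}(i). The other hypotheses below are among those imposed there.

\begin{thm}
\label{thm.original}
Let the hypotheses of Lemma~\ref{lem.levy} hold, and let $h^{1/2}\TV(\psi_{t,h})+h^{-1/2}\|\psi_{t,h}\|_1\lesssim1$. Suppose that for some $\alpha>1/2$,
\[
 \kappa_n:=\sup_{(t,h)\in B_n,\,G\in\mG}w_h\TV\big(\psi_{t,h}\,(\sqrt g-\sqrt{g(t)})\,\jb\cdot^\alpha\big)\to0 .
\]
Then \eqref{eq.finite} holds, and so does \eqref{eq.approx} with the last term of $r_n^*$ replaced by
\[
 \frac{\sqrt{u_n\log(1/u_n)}}{\log\log(1/u_n)}+\kappa_n .
\]
\end{thm}

\begin{proof}
Lemma~\ref{lem.levy} gives \eqref{eq.finite}. For \eqref{eq.approx}, use the coupling of Lemma~\ref{lem.coupling} with the exponent $3/4$ in \eqref{eq.Z} replaced by some $\theta\in(1/2,\alpha)$. Let $\psi=\psi_{t,h}$ with $(t,h)\in B_n$. We integrate $\psi$ against the four terms in \eqref{eq.four}.

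The function $\psi$ is a signed mixture, of total mass $\TV(\psi)$, of indicators of open or closed half-lines. Hence
\[
 \Big|\int\psi\,d\Delta_1\Big|\le\|\Delta_1\|_\infty\TV(\psi)\lesssim Z_n\frac{\log n}{\sqrt{nh}},\qquad
 \Big|\int\psi\,d\Delta_2\Big|\lesssim Z_n\|\psi\|_1\lesssim Z_n\sqrt h .
\]
With $\overline M_s=h^{-1}\int_s^{s+h}M_y\,dy$ and $\varepsilon=h$ in \eqref{eq.modulus},
\[
 \Big|\int\psi\,d\Delta_3\Big|\lesssim\delta_n\big(\|M-\overline M\|_\infty\TV(\psi)+\|\overline M'\|_\infty\|\psi\|_1\big)\lesssim Z_n\delta_n\sqrt{\log n}.
\]
It now suffices to show $|\int\psi\,d\Delta_4|\lesssim Z_n\kappa_n/w_h$. The function $\chi_G=\psi\,(\sqrt g-\sqrt{g(t)})\jb\cdot^\alpha$ vanishes at $t$, so $\|\chi_G\|_\infty\le\TV(\chi_G)\le\kappa_n/w_h$. The contribution of $I$ is
\[
 \int\psi\I_I\,d\Delta_4=\int\chi_G\cdot\frac{\I_I}{\jb\cdot^\alpha\sqrt{g\,g(t)}}\,dM .
\]
It has the required size, because $\|M\|_\infty\le Z_n$ and the second factor has uniformly bounded supremum and variation. Off $I$, we use $|\Delta_4|\lesssim Z_n\jb\cdot^\theta$ and $\theta<\alpha$ to get
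\[
 \Big|\int\psi\I_{I^c}\,d\Delta_4\Big|\lesssim Z_n\int\jb s^\theta|d(\psi\I_{I^c})|\lesssim Z_n\TV(\psi\jb\cdot^\alpha\I_{I^c}).
\]
Suppose that some $G_0\in\mG$ has a compactly supported density with $g_0=c$ on $[0,1]$ and $\sup_{I^c}g_0<c$. Then $\psi\jb\cdot^\alpha\I_{I^c}$ is $\chi_{G_0}$ times $\I_{I^c}/(\sqrt{g_0}-\sqrt c)$, a fixed function of bounded variation. Its variation is thus $O(\kappa_n/w_h)$, as needed. This also shows that $\int\jb s^\theta|d\psi_{t,h}|$ is bounded on $B_n$. The pathwise integrals are then continuous on $B_n$, as in the proof of Theorem~\ref{thm.general}, and so agree with the continuous version.

To find $G_0$, let $f_0$ be the pointwise infimum of all non-negative functions that are at least $\sqrt c$ on $[0,1]$ and satisfy \eqref{eq.lip} in place of $\sqrt g$. It has these properties itself. It lies below $(\sqrt c-C\operatorname{dist}(\cdot,[0,1]))_+$ and below $\sqrt g$ for each $G\in\mG$, so $\int f_0^2\le1$. Choose a $C$-Lipschitz tent function $f_1$ of height at most $\sqrt c/2$, with support disjoint from that of $f_0$ and $\int f_1^2=1-\int f_0^2$. Then $g_0=\max(f_0,f_1)^2$ is as required.
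\end{proof}

The last two examples justify parts (a) and (c) of Remark~\ref{rem.compare}.

\begin{exam}[The error need not be $o_P(r_n)$]
\label{ex.op}
In the setting of Section~\ref{sec.example}, take $q=0$, $J=\lfloor\sqrt n\rfloor$, $l_n=u_n=1/J$ and $B_n=\{(i/J,1/J):0\le i<J\}$. The test functions have disjoint supports, so $T_n^\infty$ is an affine function of the maximum of $J$ independent absolute standard normals. Since $w_{1/J}/\sqrt{2\log J}\sim1/(2\log\log n)$, there is a bounded sequence $(a_n)$ such that $2\log\log n\,(T_n^\infty-a_n)$ converges in law to a Gumbel variable $\Lambda$.

Let $\widetilde g_n$ be the difference quotient of the empirical distribution function with step $n^{-1/4}$. Its error is $O_P(n^{-1/4})$ uniformly over $\mG$. By Theorem~\ref{thm.main}, the corresponding statistic $\widetilde T_n$ is within $O_P(n^{-1/5})$ of $T_n^\infty(W^G)$. Now use the admissible estimator $\widehat g_n=\widetilde g_n/(1+1/\log n)^2$. Then $r_n=O_P(1/\log\log n)$ and
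\[
 T_n=\widetilde T_n+\frac{\widetilde T_n+w_{1/J}\sqrt{2\log(\nu J)}}{\log n}=\widetilde T_n+\frac{1+o_P(1)}{2\log\log n}.
\]
So $2\log\log n\,(T_n-a_n)$ converges in law to $\Lambda+1$. Hence no coupling makes $T_n-T_n^\infty$ of order $o_P(r_n)$.
\end{exam}

\begin{exam}[Negative total order]
\label{ex.negative}
Take standard exponential errors, $p=(1+i\xi)^{-2}$ and $\int\phi=1$. Then $m+r=-1$ and $b=(1-i\xi)^{-1}$. As $h\to0$, the function $v_{t,h}/h$ converges boundedly and in $L^2$ to $s\mapsto e^{s-t}\I\{s<t\}$. For $B_n=\{(t,n^{-1/2})\}$, the studentized local statistic is therefore asymptotically centered normal with variance
\[
 2\operatorname{Var}\big(e^{Y_1-t}\I\{Y_1<t\}\big)/g(t).
\]
This depends on $G$, whereas the Wiener integral has variance one. So the approximation fails.
\end{exam}

\end{document}
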